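\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RB}{R_{\mathrm{Bayes}}}
\newcommand{\RL}{R_{\mathrm{lin}}}
\newcommand{\RM}{R_{\mathrm{MCAR}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Dimension-Free Guarantees for Prediction\\ with Self-Masked Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the value of a feature affects whether it is recorded, the optimal predictor involves high-dimensional integrals and is generally non-linear, even within a missingness pattern. We bound its risk for jointly Gaussian features and target with arbitrary covariance. For every self-masking mechanism with upper semicontinuous observation probabilities, the Bayes risk lies between two risks for data missing completely at random. Their pattern distributions are obtained by widening and by narrowing the range of observable values by $\pi/2$ standard deviations. This follows from two variational bounds, each of which is attained by independent features.

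We draw two consequences. Under one-sided censoring, fully adaptive linear regression with detection limits raised by $\delta\le\pi/2$ standard deviations has risk at most $1/\sin^2\delta$ times the Bayes risk at the original limits. The order $\delta^{-2}$ is optimal. When the Gaussian law and the mechanism are known, a predictor computed from one Cholesky factorization achieves our upper bound, whether or not the mechanism is monotone. The constants do not depend on the dimension, the condition number or the missing rate.
\end{abstract}

\section{Introduction}

A measurement is often missing because of its own value. Assays have detection limits, sensors saturate, and patients leave a study when their condition worsens. Such \emph{self-masking} is the basic example of data that are not missing at random in the sense of \citet{rubin}. Inference under it has a long history \citep{tobin,diggle}.

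For prediction, the fact that a value is missing is itself information. \citet{bdp} exploit it through \emph{adaptive linear regression}, in which the coefficients of a linear model depend on the missingness pattern. Their largest gains occur on correlated Gaussian features censored above a quantile. With a linear signal, they report an $R^2$ of $0.64$, against $0.46$ for imputation by chained equations. Their bias analysis, however, assumes that the optimal predictor is linear within each pattern, and they note that censoring violates this assumption. It is therefore unclear how much a non-linear predictor could gain in the setting where their method works best.

The existing theory does not settle this. \citet{lemorvan1,lemorvan2} derive the Bayes predictor for Gaussian pattern mixtures, for Gaussian data missing at random, and for one self-masking mechanism, in which the probability of being missing is a Gaussian function of the value. In each case it is linear within patterns. \citet{ayme} obtain minimax rates for pattern-by-pattern regression. Outside such cases, their risk bounds contain an approximation error that is left unquantified. Another line of work studies parameter estimation. \citet{bhatt} learn a Gaussian from self-censored samples, with guarantees that depend on the condition number and on pairwise observation rates. \citet{diak} and \citet{verchand} study estimation under worst-case missingness. To our knowledge, no previous result bounds the Bayes risk of a general self-masking mechanism from both sides, uniformly over the covariance.

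This paper gives such bounds for jointly Gaussian features and target. Our benchmark is the risk one would face if the same patterns occurred independently of the data, that is, missing completely at random (MCAR). This benchmark is an average of Schur complements. We show that its distance from the Bayes risk is controlled by a one-dimensional variational problem, which depends only on how the benchmark varies as the detection limits move (Section~\ref{sec:linear}). For one-sided censoring, it follows that fully adaptive linear regression with limits raised by $\pi/2$ standard deviations is at least as accurate as \emph{every} predictor at the original limits. Smaller shifts cost a factor that depends only on the shift. The same holds for logistic and probit self-masking.

We then construct a closed-form predictor that achieves the upper bound when the Gaussian law and the mechanism are known (Section~\ref{sec:nonlinear}). It sorts the observed features by how close they came to being missing, runs Gaussian regression in that order, and corrects each increment. For known deterministic mechanisms and a non-singular feature covariance, it can be trained on the prediction loss with a sample size that is quadratic in the dimension, up to logarithms.

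Finally, we delimit these results (Section~\ref{sec:examples}). Both variational bounds are attained, and the price of a small shift has the right order. If the masking direction is allowed to vary with an observed covariate, every adaptive linear model can be nearly useless while the closed-form predictor is nearly perfect.

The analytic tools are classical. We use Gaussian integration by parts and its second-moment identity \citep{stein,nualart,bellec}, and we obtain lower bounds from test vector fields, as in the van Trees inequality \citep{gill}. Weights that vanish at a boundary appear in score matching \citep{hyvarinen}. That log-concave selection reduces variance is also well known \citep{bl,heckman}. The new ingredient is a vector field that orthogonalizes the features in a data-dependent order. Like the extension of a set function due to \citet{lovasz}, it remains continuous when the order changes. Orthogonality then removes the dimension from the bound on its derivative.

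\section{Linear Regression with Self-Masked Values}\label{sec:linear}

We describe the mechanisms in Section~\ref{ssec:setup}, bound the Bayes risk in Section~\ref{ssec:bayes}, and turn to adaptive linear regression in Section~\ref{ssec:adaptive}. All proofs are in the appendices.

\subsection{Model setup}\label{ssec:setup}

Let $X\in\R^d$ and $Y\in\R$ be jointly Gaussian, with a possibly singular covariance. We write
\[
X_j=\E X_j+a_j^\top Z,\qquad Y=\E Y+\ell^\top Z+\varepsilon .
\]
Here $Z$ is standard Gaussian in $\R^r$, the vectors $a_j$ span $\R^r$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $Z$. For a fixed set $O\subseteq[d]$, let $\hat y_O=\E[Y\mid X_O]$ and $\sigma^2(O)=\Var(Y\mid X_O)$. The first is affine in $X_O$ and the second is a constant.

We set $M_j=1$ if $X_j$ is missing. Each feature receives a score, and it is missing when the score exceeds a level $t$. Varying $t$ gives a family of mechanisms, in which higher levels reveal more.

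\begin{assumption}\label{ass:score}
There are sets $N_j\subseteq[d]$ with $j\in N_j$ and $N_k\subseteq N_j$ for all $k\in N_j$. There are independent random variables $\omega_1,\dots,\omega_d$, independent of $(X,Y)$, and measurable functions $s_j=s_j(X_{N_j},\omega_j)$. Each $s_j$ is either identically $-\infty$ or, for every value of $\omega_j$, a real $L$-Lipschitz function of $Z$, where $L>0$. At level $t\in\R$,
\[
M_j=\mathbf 1(U_j>t),\qquad\text{where}\quad U_j=\max_{k\in N_j}s_k .
\]
\end{assumption}

The set $N_j$ lists the features on which the masking of $X_j$ may depend. They are observed whenever $X_j$ is. Features with $U_j=-\infty$ are always observed. Plain self-masking is the case $N_j=\{j\}$. In the following examples the features have unit variance.

\paragraph{Censoring.} Take $s_j=X_j-\tau_j$, so that $L=1$. Values above the limit $\tau_j$ are missing at level $0$. Moving to level $t$ raises every limit by $t$ standard deviations.

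\paragraph{Arbitrary self-masking.} Suppose that, given $(X,Y)$, the features are observed independently with probabilities $q_j(X_j)$, where $q_j$ is upper semicontinuous. Take $\omega_j$ uniform on $(0,1)$ and let $Q_j=\{x:q_j(x)\ge\omega_j\}$. Define $s_j$ as $\operatorname{dist}(X_j,Q_j)-\operatorname{dist}(X_j,Q_j^c)$, clipped to $[-2,2]$. Then $L=1$, however rough $q_j$ is, and level $0$ is the given mechanism. For $0<t<2$, the observation probabilities at levels $t$ and $-t$ are, respectively,
\[
\max_{|y-x|\le t}q_j(y)\qquad\text{and}\qquad\inf_{|y-x|<t}q_j(y).
\]

\paragraph{Logistic and probit masking.} Let $s_j$ be an affine function of $X_j$ and of always-observed covariates, plus logistic or Gaussian noise $\omega_j$. Then $L$ is the largest standard deviation of these affine functions. The level shifts their intercepts.

\paragraph{Informative dropout.} Take $N_j=\{1,\dots,j\}$. A subject leaves the study at the first $j$ with $s_j>t$, which may depend on the past and on the current, unrecorded value. Affine scores with logistic noise give the model of \citet{diggle}.

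\medskip
Let $O_t=\{j:U_j\le t\}$ be the observed set. We compare three mean squared errors at level $t$.
\begin{itemize}
\item $\RB(t)$ is the smallest risk of any measurable function of $(M,X_{O_t})$.
\item $\RL(t)$ is the smallest risk of a fully adaptive linear model, $b(M)+\sum_{j\in O_t}w_j(M)X_j$.
\item $\RM(t)=\E[\sigma^2(O_t)]$ is the Bayes risk when the pattern keeps its distribution but is drawn independently of $(X,Y)$.
\end{itemize}

\subsection{Bounds on the Bayes risk}\label{ssec:bayes}

The function $\RM$ is non-increasing and right-continuous, and it tends to $\sigma^2$ at $+\infty$. Hence
\[
\RM(t)=\sigma^2+\nu\big((t,\infty)\big)
\]
for a measure $\nu$ on $\R$ of mass at most $\Var(Y)-\sigma^2$. This measure records the levels at which the signal is revealed.

Let $\cH$ be the set of bounded Lipschitz functions $h:\R\to\R$ that satisfy $h(0)=1$ and are $C^1$ outside finitely many points. At those points we set $h'=0$. Define
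\[
\cE_+(h)=\int_{(0,\infty)}\big(h^2+L^2h'^2\big)\,d\nu,\qquad
\cE_-(h)=\int_{(-\infty,0]}\big(h^2+L^2h'^2\big)\,d\nu .
\]

\begin{theorem}\label{thm:main}
Let $(X,Y)$ be jointly Gaussian. Under Assumption~\ref{ass:score},
\begin{equation}\label{eq:variational}
\RM(0)-\inf_{h\in\cH}\cE_+(h)\;\le\;\RB(0)\;\le\;\RM(0)+\inf_{h\in\cH}\cE_-(h).
\end{equation}
Consequently, for every level $t$ and every $0<\delta\le\pi/2$,
\begin{equation}\label{eq:sandwich}
\sin^2\!\delta\;\RM(t+L\delta)\;\le\;\RB(t)\;\le\;\frac{\RM(t-L\delta)}{\sin^2\delta}.
\end{equation}
In particular, $\RM(t+\pi L/2)\le\RB(t)\le\RM(t-\pi L/2)$.
\end{theorem}

Under censoring, each missing value supplies a linear inequality on $Z$. In high dimension these inequalities can confine $Z$ to a thin polytope. The lower bound says that all of them together are worth no more than measuring the values that lie within $\pi/2$ standard deviations of their limits. The upper bound limits, in the same way, the harm that selection can do.

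\subsection{Guarantees for adaptive linear regression}\label{ssec:adaptive}

Linear models need one more condition.

\begin{assumption}\label{ass:logconcave}
For every level and every pattern $m$, the function $z\mapsto\PP(M=m\mid Z=z)$ is log-concave.
\end{assumption}

This holds for censoring, for logistic and probit masking, and for dropout with affine scores and logistic or Gaussian noise. In each case the probability of a pattern is a product of log-concave distribution and survival functions, evaluated at affine functions of $z$.

\begin{theorem}\label{thm:linear}
Let $(X,Y)$ be jointly Gaussian. Under Assumptions~\ref{ass:score} and~\ref{ass:logconcave}, $\RL(t)\le\RM(t)$ at every level. This bound is met by a model of the form $\hat y_{O_t}+b(M)$. Moreover, for every $0<\delta\le\pi/2$,
\begin{equation}\label{eq:linear}
\RL(t+L\delta)\le\frac{\RB(t)}{\sin^2\delta}.
\end{equation}
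In particular, $\RL(t+\pi L/2)\le\RB(t)\le\RL(t)$.
\end{theorem}

The slopes of this model are the ones that would be optimal under MCAR. The mechanism enters only through the intercept, and the intercept is essential. For example, let $Y=d^{-1/2}\sum_jX_j$, with independent standard features censored above $0$. The error of the conditional-mean prediction $\hat y_{O_0}$ has mean $\sqrt{d/(2\pi)}$, whereas $\RM(0)=1/2$. These facts agree with the findings of \citet{bdp} on censored data, where adapting the intercept is effective and imputation by chained equations is not. Our intercept, however, is a general function of the pattern and need not be affine.

Inequality~\eqref{eq:linear} compares two different levels. It also yields a comparison at the same level, for most levels.

\begin{corollary}\label{cor:levels}
Under the assumptions of Theorem~\ref{thm:linear},
\[
\int_\R\big(\RL(t)-\RB(t)\big)\,dt\le L\big(\Var(Y)-\sigma^2\big).
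\]
If $\sigma>0$ and $K\ge3$, the set of levels at which $\RL(t)\ge K\,\RB(t)$ has Lebesgue measure at most $3LK^{-1/2}\log\big(\Var(Y)/\sigma^2\big)$.
\end{corollary}

\section{Extension to Non-Linear Prediction Rules}\label{sec:nonlinear}

Assumption~\ref{ass:logconcave} fails for mechanisms as simple as a two-sided detection range. Even when it holds, the intercept in Theorem~\ref{thm:linear} is a high-dimensional integral. In Section~\ref{ssec:closed} we give a predictor that avoids both difficulties. In Section~\ref{ssec:joint} we train it from data.

\subsection{A closed-form correction to conditional-mean imputation}\label{ssec:closed}

We work at level $0$, with the Gaussian law and the mechanism known. Fix $h\in\cH$. For each record, proceed as follows.
\begin{enumerate}
\item Compute $U_j$ for every observed feature. If the scores are random, first draw each $\omega_k$, $k\in O_0$, independently from its law conditioned on $s_k(X_{N_k},\omega_k)\le0$.
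\item Sort the observed features by increasing $U_j$, breaking ties by index. Let $P_j$ be the set of features that precede $j$.
\item Compute the regression increments $D_j=\hat y_{P_j\cup\{j\}}-\hat y_{P_j}$. Treating the order as fixed, also compute the vectors $c_j=\Cov(X,D_j)$.
\item Writing $\partial_{c_j}$ for the derivative with respect to $X$ in the direction $c_j$, predict
\begin{equation}\label{eq:predictor}
f_h=\hat y_{O_0}-\sum_{j:\,-\infty<U_j\le0}\Big[h(U_j)\,D_j-h'(U_j)\,\partial_{c_j}U_j\Big].
\end{equation}
\end{enumerate}
The derivatives exist almost surely. For plain self-masking,
\[
\partial_{c_j}U_j=\frac{\partial s_j}{\partial x_j}\,\Cov(X_j,Y\mid X_{P_j}).
\]
One Cholesky factorization in the sorted order provides all the $D_j$ and $c_j$. Apart from sampling and evaluating the scores, a prediction thus takes $\mathcal O(d^3)$ arithmetic operations.

The first term of the correction discounts features that were close to being missing. The discount depends on the data and so creates a bias, which the second term removes.

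\begin{theorem}\label{thm:closed}
Let $(X,Y)$ be jointly Gaussian. Under Assumption~\ref{ass:score}, every $h\in\cH$ satisfies
\[
\E\big[(Y-f_h)^2\big]\le\RM(0)+\cE_-(h).
\]
For $0<\delta\le\pi/2$, let $h(u)=\sin(\delta+u/L)/\sin\delta$ on $[-L\delta,0]$, extended by constants. Then
\[
\E\big[(Y-f_h)^2\big]\le\frac{\RM(-L\delta)}{\sin^2\delta}\le\frac{\RB(-2L\delta)}{\sin^4\delta}.
\]
\end{theorem}

For fixed $h$, formula~\eqref{eq:predictor} is linear in the target. Applying it with $Y=X_i$ for each $i$ gives a reconstruction $\hat X$ that does not use labels. The prediction $\beta^\top\hat X$ then satisfies Theorem~\ref{thm:closed} for every linear signal $\beta^\top X$. Unlike an ordinary imputation, $\hat X$ may also alter observed entries.

Partial knowledge of the mechanism can be enough. Suppose we only know closed sets $Q_j$ such that $X_j$ is never missing when it lies in $Q_j$. Outside these sets, the missingness may depend arbitrarily on $(X,Y)$. Discarding the observed values outside the $Q_j$ produces a known deterministic self-masking mechanism. The risk of the resulting predictor does not depend on the true mechanism.

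\subsection{Finite-sample bound for joint training}\label{ssec:joint}

When the Gaussian parameters $\theta$ (means and covariances) are unknown, we can fit them on the prediction loss. This follows the joint impute-then-regress principle of \citet{bdp}. Write $f_{h,\theta}$ for~\eqref{eq:predictor} computed with parameters $\theta$ whose feature covariance is positive definite.

Given $n\ge2$ independent records and a bound $v\ge\E[Y^2]$, let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$, where $T=\sqrt v\,(1+2\sqrt{\log n})$. Let $\hat\theta$ minimize the empirical mean of $([Y]_T-[f_{h,\theta}]_T)^2$ to within $v/n$.

\begin{corollary}\label{cor:learning}
Suppose that $(X,Y)$ is jointly Gaussian, that $\Cov(X)$ is invertible, and that Assumption~\ref{ass:score} holds with known deterministic score functions. There is a universal constant $C$ such that, for every fixed $h\in\cH$,
\[
\E\Big[\big(Y-[f_{h,\hat\theta}]_T\big)^2\Big]\le\RM(0)+\cE_-(h)+Cv\,\log n\,\sqrt{\frac{d^2\log(2d)}{n}} .
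\]
\end{corollary}

The bound involves neither the number of patterns nor the condition number. The training problem is non-convex, and we make no claim about its running time.

\section{Examples and Limits}\label{sec:examples}

We now examine which parts of these results can be improved.

\subsection{Equality in the variational bounds}

\begin{proposition}\label{prop:equality}
Let $X\sim\mathcal N(0,I_d)$, $Y=\beta^\top X+\varepsilon$ and $L=1$. If $U_j=X_j-\tau$ for all $j$, the lower bound in~\eqref{eq:variational} is an equality. If $U_j=|X_j|-\tau$ for all $j$, with $\tau>0$, the upper bound is an equality.
\end{proposition}

Thus, among all instances with $L=1$ that share their curve $\RM$, the first example has the smallest Bayes risk and the second has the largest. We do not claim that $\pi/2$ is the best constant in Theorem~\ref{thm:main}. It cannot be replaced by $0.9$: for $d=1$, $Y=X_1$ and censoring above $0$, we have $\RB(0)=1/2-1/\pi<0.182$ and $\RM(0.9)>0.184$.

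\subsection{The price of a small shift}

\begin{proposition}\label{prop:shift}
There is a universal $c>0$ with the following property. For every $0<\delta\le1/2$, there is a Gaussian instance in which each feature is either censored on one side or always observed, with $L=1$, such that
\[
\RL(t)\ge\frac{c}{\delta^2}\,\RB(0)>0\qquad\text{for all }0\le t\le\delta .
\]
\end{proposition}

The factor in~\eqref{eq:linear} is therefore optimal up to a constant. Taking $t=0$ shows that no dimension-free factor holds at every level without a shift. The instance has many features, and its risk comes from one rare pattern.

\subsection{Failure of linear models without log-concavity}

\begin{proposition}\label{prop:failure}
For every $0<p\le1/10$, there is a sequence of Gaussian instances of growing dimension, with $\Var(Y)=1$, that satisfy Assumption~\ref{ass:score} with $L=1$ and have the following properties. The masking of each feature depends on its own value and on one always-observed covariate. The predictor of Theorem~\ref{thm:closed} with $\delta=\pi/2$ has risk at most $5p$. Yet $\liminf\RL(t)\ge1-2p$ for every fixed $t\ge0$.
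\end{proposition}

Static, affine, polynomial and finitely adaptive models are all special cases of fully adaptive ones. The proposition therefore applies to the entire linear hierarchy of \citet{bdp}.

\section{Conclusion}

For jointly Gaussian data, self-masking changes the optimal prediction risk by no more than a fixed displacement of the detection limits would change the MCAR benchmark. This holds for every dimension and covariance. Under log-concave mechanisms, it justifies fully adaptive linear regression without assuming that the Bayes predictor is linear. Under known mechanisms that need not be log-concave, a closed-form correction to conditional-mean imputation has a similar guarantee. Our results do not cover non-linear signals, and they do not say when the affine or polynomial models retain the accuracy of the fully adaptive one.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:closed}}

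For a bounded Lipschitz field $V:\R^r\to\R^r$, let $\cD V=Z^\top V(Z)-\operatorname{div}V(Z)$. We use the following standard identities \citep[Section~1.3]{nualart}; see also \citet{bellec}.

\begin{lemma}\label{lem:stein}
For every Lipschitz $\phi:\R^r\to\R$, we have $\E[\phi(Z)\,\cD V]=\E[\nabla\phi^\top V]$. Moreover,
\[
\E\big[(\cD V)^2\big]=\E\|V\|^2+\E\operatorname{tr}\big((\nabla V)^2\big)\le\E\|V\|^2+\E\|\nabla V\|_F^2 .
\]
\end{lemma}

We also use the fact that two Lipschitz maps have the same derivative at almost every point of the set on which they agree. In particular, the gradient of a Lipschitz function vanishes almost everywhere on each of its level sets.

Let $\Pi_O$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in O\}$. Then
\[
\hat y_O=\E Y+(\Pi_O\ell)^\top Z,\qquad \sigma^2(O)=\sigma^2+\|\ell-\Pi_O\ell\|^2 .
\]
Sort \emph{all} the features by increasing $U_j$, breaking ties by index. Let $P_j$ be the set of predecessors of $j$, and put
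\[
\Delta_j=\big(\Pi_{P_j\cup\{j\}}-\Pi_{P_j}\big)\ell .
\]
These vectors depend on $(Z,\omega)$ only through the order. They are mutually orthogonal and sum to $\ell$. Also, $\Delta_j$ is orthogonal to $a_k$ for every $k\in P_j$. Since $O_t$ is an initial segment of the order, $\sigma^2(O_t)=\sigma^2+\sum_{j:U_j>t}\|\Delta_j\|^2$. Therefore
\begin{equation}\label{eq:nu}
\nu(B)=\E\sum_j\|\Delta_j\|^2\,\mathbf 1(U_j\in B)\qquad\text{for every Borel set }B\subseteq\R .
\end{equation}

Let $g:\R\to\R$ be bounded, Lipschitz and $C^1$ outside finitely many points, at which we set $g'=0$. With the convention $g(-\infty)=g'(-\infty)=0$, define
\[
V_g=\sum_{j=1}^dg(U_j)\,\Delta_j .
\]
Derivatives are taken in $z$ with $\omega$ fixed. Unless stated otherwise, expectations also average over $\omega$.

\begin{lemma}\label{lem:field}
For every $\omega$, the field $V_g$ is bounded and Lipschitz in $z$, and almost everywhere
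\begin{equation}\label{eq:jacobian}
\nabla V_g=\sum_jg'(U_j)\,\Delta_j(\nabla U_j)^\top .
\end{equation}
Furthermore, $\E[\cD V_g]=0$ and
\[
\E\big[\ell^\top Z\;\cD V_g\big]=\int g\,d\nu,\qquad
\E\big[(\cD V_g)^2\big]\le\int\big(g^2+L^2g'^2\big)\,d\nu .
\]
\end{lemma}

\begin{proof}
Orthogonality gives $\|V_g\|\le\|g\|_\infty\|\ell\|$. View $V_g$ as a function of the vector of finite scores. The sum of the $\Delta_j$ over a group of tied scores telescopes, so it does not depend on how the tie is broken. Hence, on the closed convex cone of score vectors that are compatible with a given order, $V_g$ equals $\sum_jg(U_j)\Delta_j$ with the \emph{constant} vectors $\Delta_j$ of that order. This expression is Lipschitz. Finitely many such cones cover the space, so $V_g$ is Lipschitz in the scores, and therefore in $z$.

On the set of $z$ where a given order occurs, $V_g$ agrees with the corresponding expression with constant $\Delta_j$. Their derivatives agree almost everywhere on that set, which gives~\eqref{eq:jacobian}. Where $U_j$ equals an exceptional point of $g$, the gradient of $g(U_j)$ vanishes almost everywhere, in accordance with our convention.

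Because the $\Delta_j$ are orthogonal,
\begin{align*}
\ell^\top V_g&=\sum_jg(U_j)\|\Delta_j\|^2,\qquad\qquad \|V_g\|^2=\sum_jg(U_j)^2\|\Delta_j\|^2,\\
\|\nabla V_g\|_F^2&=\sum_jg'(U_j)^2\|\nabla U_j\|^2\|\Delta_j\|^2\le L^2\sum_jg'(U_j)^2\|\Delta_j\|^2 .
\end{align*}
Apply Lemma~\ref{lem:stein} for each $\omega$, average over $\omega$, and use~\eqref{eq:nu}.
\end{proof}

The next lemma is where self-masking is used.

\begin{lemma}\label{lem:orthogonal}
If $g=0$ on $(-\infty,0]$, then at level $0$ we have $\E[\cD V_g\mid M,X_{O_0}]=0$.
\end{lemma}

\begin{proof}
Fix $\omega$, a set $O\subseteq[d]$, and a bounded Lipschitz function $\phi$ of $X_O$. It suffices to show that
\begin{equation}\label{eq:goal}
\E_Z\big[\mathbf 1(O_0=O)\,\phi\,\cD V_g\big]=0 .
\end{equation}
For $\eta>0$, let $\psi_\eta(u)=\min\{\max(u,0)/\eta,\,1\}$ and
\[
\chi_\eta=\prod_{j\in O}\big(1-\psi_\eta(U_j)\big)\prod_{j\notin O}\psi_\eta(U_j).
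\]
This function is Lipschitz in $z$, takes values in $[0,1]$, and tends pointwise to $\mathbf 1(O_0=O)$ as $\eta\to0$. By Lemma~\ref{lem:stein},
\begin{equation}\label{eq:parts}
\E_Z[\chi_\eta\,\phi\,\cD V_g]=\E_Z[\chi_\eta\,\nabla\phi^\top V_g]+\E_Z[\phi\,\nabla\chi_\eta^\top V_g].
\end{equation}
The left side tends to the left side of~\eqref{eq:goal}.

The gradient $\nabla\phi$ lies in $\operatorname{span}\{a_j:j\in O\}$. On the event $O_0=O$, the field $V_g$ is a combination of the $\Delta_j$ with $j\notin O$, and these are orthogonal to that span. The first term on the right of~\eqref{eq:parts} therefore tends to $0$ by bounded convergence.

For the second term, we have almost everywhere
\[
|\nabla\chi_\eta^\top V_g|\le\frac1\eta\sum_j\mathbf 1(0<U_j<\eta)\,|\nabla U_j^\top V_g| .
\]
The score $U_j$ depends on $z$ only through $X_{N_j}$, and $U_k\le U_j$ for all $k\in N_j$. So if $U_j<\eta$, then $N_j\subseteq O_\eta$, and $\nabla U_j$ lies in the range of $\Pi_{O_\eta}$. Since $g$ vanishes on $(-\infty,0]$,
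\[
\|\Pi_{O_\eta}V_g\|=\Big\|\sum_{k:\,U_k\le\eta}g(U_k)\Delta_k\Big\|\le\eta\operatorname{Lip}(g)\,\|\ell\| .
\]
The second term is thus at most $\|\phi\|_\infty L\operatorname{Lip}(g)\|\ell\|\sum_j\PP_Z(0<U_j<\eta)$ in absolute value. This tends to $0$, which proves~\eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:risk}
For every $h\in\cH$, we have $\RB(0)\le\E[(Y-f_h)^2]\le\RM(0)+\cE_-(h)$.
\end{lemma}

\begin{proof}
Suppose first that~\eqref{eq:predictor} is computed with the true $\omega_k$, $k\in O_0$. Let $g=h$ on $(-\infty,0]$ and $g=1$ on $(0,\infty)$. We have $D_j=\Delta_j^\top Z$. Moving $Z$ in the direction $\Delta_j$ moves $X$ in the direction $c_j$, so $\partial_{c_j}U_j=\Delta_j^\top\nabla U_j$. By~\eqref{eq:jacobian}, almost surely,
\[
\cD V_g=\sum_{j\notin O_0}\Delta_j^\top Z+\sum_{j:\,-\infty<U_j\le0}\Big[h(U_j)D_j-h'(U_j)\,\partial_{c_j}U_j\Big].
\]
The first sum equals $Y-\varepsilon-\hat y_{O_0}$. Hence $Y-f_h=\varepsilon+\cD V_g$, and Lemma~\ref{lem:field} gives
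\[
\E[(Y-f_h)^2]\le\sigma^2+\nu\big((0,\infty)\big)+\cE_-(h)=\RM(0)+\cE_-(h).
\]

Next we justify the sampling in Step~1. Every possible observed set $O$ contains $N_k$ for all $k\in O$. For such a set, the event $O_0=O$ is the intersection of two events:
\begin{itemize}
\item $s_k\le0$ for all $k\in O$;
\item for each $j\notin O$, we have $s_k>0$ for some $k\in N_j\setminus O$.
\end{itemize}
Given $X$, the first involves only $(\omega_k)_{k\in O}$, and the second only the other noises. So, given $(X,Y,M)$, the variables $(\omega_k)_{k\in O_0}$ are independent and have the laws used in Step~1. These laws depend only on observed values. Redrawing the noises thus leaves the joint law of $(Y,f_h)$ unchanged.

Finally, averaging $f_h$ over the draw gives a function of $(M,X_{O_0})$. By Jensen's inequality, its risk is no larger.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in~\eqref{eq:variational} follows from Lemma~\ref{lem:risk}. For the lower bound, take $h\in\cH$. Let $g=1-h$ on $(0,\infty)$ and $g=0$ elsewhere, and put $W=\cD V_g$. Let $f$ be a square-integrable function of $(M,X_{O_0})$, and set $e=\E Y+\ell^\top Z-f$. Lemmas~\ref{lem:field} and~\ref{lem:orthogonal} give $\E[eW]=\int g\,d\nu$. Since $e^2\ge2eW-W^2$,
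\[
\E[(Y-f)^2]=\sigma^2+\E[e^2]\ge\sigma^2+\int\big(2g-g^2-L^2g'^2\big)\,d\nu=\RM(0)-\cE_+(h).
\]

It suffices to prove~\eqref{eq:sandwich} at $t=0$, because we may replace each $s_j$ by $s_j-t$. For the lower bound, take $h(u)=\cos(u/L)$ on $[0,L\delta]$, extended by constants. Then $h^2+L^2h'^2$ is at most $1$ on $(0,L\delta]$ and equals $\cos^2\delta$ on $(L\delta,\infty)$. Hence
\[
\RB(0)\ge\sigma^2+\sin^2\!\delta\;\nu\big((L\delta,\infty)\big)\ge\sin^2\!\delta\;\RM(L\delta).
\]
For the upper bound, take the function $h$ of Theorem~\ref{thm:closed}. Then $h^2+L^2h'^2$ is at most $1/\sin^2\delta$ on $(-L\delta,0]$ and vanishes on $(-\infty,-L\delta]$. Hence
\begin{equation}\label{eq:sine}
\RM(0)+\cE_-(h)\le\sigma^2+\frac{\nu\big((-L\delta,\infty)\big)}{\sin^2\delta}\le\frac{\RM(-L\delta)}{\sin^2\delta}.
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
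Combine Lemma~\ref{lem:risk}, inequality~\eqref{eq:sine}, and the lower bound in~\eqref{eq:sandwich} at $t=-2L\delta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:linear} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix a level and a pattern $m$ of positive probability, with observed set $O$. By Assumption~\ref{ass:logconcave}, the density of $Z$ given $M=m$ is the standard Gaussian density times a log-concave function. Under any such density, $\Var(a^\top Z)\le\|a\|^2$ for all $a$ \citep[Theorem~5.1]{bl}. With $b(m)=\E[Y-\hat y_O\mid M=m]$, we obtain
\[
\E\big[(Y-\hat y_O-b(m))^2\mid M=m\big]=\sigma^2+\Var\big((\ell-\Pi_O\ell)^\top Z\mid M=m\big)\le\sigma^2(O).
\]
Averaging over $m$ gives $\RL\le\RM$. Inequality~\eqref{eq:linear} now follows from the lower bound in~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:levels}]
Apply~\eqref{eq:variational} at level $t$ with $h(u)=e^{-|u|/L}$. Together with Theorem~\ref{thm:linear}, this gives
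\[
\RL(t)-\RB(t)\le\int_{(t,\infty)}2e^{-2(u-t)/L}\,d\nu(u).
\]
By Fubini's theorem, the right side integrates over $t$ to $L\,\nu(\R)$. This proves the first claim.

For the second, choose $\delta$ with $\sin^2\delta=e/K$, so that $\delta\le\frac\pi2\sqrt{e/K}\le3K^{-1/2}$. If $\RL(t)\ge K\RB(t)$, then $\RM(t)\ge K\RB(t)\ge e\,\RM(t+L\delta)$. The function $\log\RM(t)-\log\RM(t+L\delta)$ is therefore at least $1$ at such levels. It is non-negative everywhere, and its integral is at most $L\delta\log(\Var(Y)/\sigma^2)$. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
For a fixed record, the order, the scores and their gradients in $X$ do not depend on $\theta$. By Cramer's rule, $f_{h,\theta}$ is then a ratio of polynomials of degree $\mathcal O(d^2)$ in the $\mathcal O(d^2)$ entries of $\theta$. The denominator can be taken to be a product of principal minors, which is positive.

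By the bound of \citet{warren}, $N\ge p$ polynomials of degree at most $D$ in $p$ variables realize at most $(CDN/p)^p$ sign patterns. The class $\{[f_{h,\theta}]_T\}$ therefore has pseudo-dimension $P=\mathcal O(d^2\log(2d))$. Symmetrization, contraction and the entropy integral bound for VC-subgraph classes \citep{vdv} show that the expected largest gap between empirical and true clipped risks is at most $CT^2\sqrt{P/n}$.

Clipping is $1$-Lipschitz, so the clipped risk at the true parameter is at most $\E[(Y-f_h)^2]$. Hence
\[
\E\big[([Y]_T-[f_{h,\hat\theta}]_T)^2\big]\le\RM(0)+\cE_-(h)+2CT^2\sqrt{P/n}+v/n .
\]
A standard Gaussian $G$ satisfies $\E[(|G|-a)_+^2]\le e^{-a^2/2}$ for $a\ge0$. Thus $\E[(Y-[Y]_T)^2]\le v/n^2$, and replacing $[Y]_T$ by $Y$ adds at most $4T\sqrt v/n+v/n^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and survival function. Write $\lambda=\varphi/\bar\Phi$, so that $\lambda(b)=\E[G\mid G>b]$. For $b\ge0$ we use the standard bounds $b\le\lambda(b)\le b+1$ and $2/\pi\le\lambda'(b)\le1$.

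\begin{proof}[Proof of Proposition~\ref{prop:equality}]
In every order, $\Delta_j$ is $\beta_j$ times the $j$th coordinate vector. The matrix $\nabla V_g$ is diagonal and $\|\nabla U_j\|=1$ almost everywhere. Hence the inequality in Lemma~\ref{lem:field} is an equality.

In the one-sided case, take $h(u)=\lambda(\tau)/\lambda(\tau+u)$ for $u\ge0$, and $h=1$ for $u<0$. Then $x\,h(x-\tau)-h'(x-\tau)=\lambda(\tau)$ for $x>\tau$. The variable $W$ in the proof of Theorem~\ref{thm:main} is therefore $\sum_j\beta_jM_j(X_j-\lambda(\tau))$. This equals the error $e$ of the Bayes predictor, so every inequality in that proof of the lower bound is an equality.

In the two-sided case, take $h(u)=\exp(\tau u+u^2/2)$ on $[-\tau,0]$, extended by constants. For $|x|<\tau$ we have $h'(|x|-\tau)=|x|\,h(|x|-\tau)$, so each correction term in~\eqref{eq:predictor} vanishes. Thus $f_h=\sum_{j\in O_0}\beta_jX_j$, which is the Bayes predictor by symmetry. Its risk is exactly $\RM(0)+\cE_-(h)$.
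\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Let $k=\lfloor\delta^{-2}\rfloor\ge4$. Let $F\sim\mathcal N(0,I_k)$ be always observed, and let $Y\sim\mathcal N(0,1)$ be independent of $F$. For each $\xi$ in a finite symmetric subset $\Xi$ of the unit sphere, add the feature $X_\xi=(Y-\xi^\top F)/\sqrt2$ with score $X_\xi-\sqrt{k/2}$.

If any $X_\xi$ is observed, then $Y$ is a linear function of the observed features. So only the pattern in which all of them are missing contributes to the risks. At level $t$, it occurs on the event
\[
A_t=\Big\{Y>b_t+\max_{\xi\in\Xi}\xi^\top F\Big\},\qquad b_t=\sqrt k+\sqrt2\,t .
\]
This event is invariant under $F\mapsto-F$, so $Y$ and $F$ are uncorrelated given $A_t$. Also, the overshoot of a standard Gaussian above $b\ge\sqrt k$ has hazard rate at least $\sqrt k$, and hence second moment at most $2/k$. It follows that
\[
\RL(t)=\PP(A_t)\Var(Y\mid A_t),\qquad 0<\RB(0)\le\frac2k\,\PP(A_0).
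\]
It remains to bound $\PP(A_t)/\PP(A_0)$ and $\Var(Y\mid A_t)$ below by universal constants for $0\le t\le k^{-1/2}$, a range that contains $[0,\delta]$. As $\Xi$ becomes dense, both quantities converge, uniformly in this range, to their values with $\rho=\|F\|$ in place of the maximum. So it suffices to treat that limit.

Given $A_t$, the variable $\rho$ has density $p(x)\propto x^{k-1}e^{-x^2/2}\,\bar\Phi(b_t+x)$ on $(0,\infty)$. The last factor is decreasing, so $\E_p[\rho]\le\E\|F\|\le\sqrt k$. Consequently,
\[
-\frac{d}{dt}\log\PP(A_t)=\sqrt2\,\E_p[\lambda(b_t+\rho)]\le C\sqrt k,
\]
and $\PP(A_t)\ge e^{-C}\,\PP(A_0)$.

Integrating the derivative of $p(x)/x$ over $(0,\infty)$ gives
\[
(k-2)\,\E_p[\rho^{-2}]=1+\E_p\Big[\frac{\lambda(b_t+\rho)}{\rho}\Big]\le2+(b_t+1)\sqrt{\E_p[\rho^{-2}]} .
\]
Hence $\E_p[\rho^{-2}]\le C/k$. The Fisher information of $p$ equals
\[
\E_p\big[(k-1)\rho^{-2}+1+\lambda'(b_t+\rho)\big],
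\]
which is bounded by a universal constant. The Cram\'er--Rao inequality then gives $\Var_p(\rho)\ge c$. Finally,
\[
\Var(Y\mid A_t)\ge\Var_p\big(\lambda(b_t+\rho)\big)\ge(2/\pi)^2\Var_p(\rho).
\]
Since $k\ge\delta^{-2}/2$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Let $F,X_1,\dots,X_d$ be independent standard Gaussians, with $F$ always observed, and let $Y=d^{-1/2}\sum_jX_j$. With standard exponential noises $\omega_j$, take
\[
s_j=\log p+\log\big(1+\tfrac12\cos F\sin X_j\big)+\omega_j .
\]
This score is $1$-Lipschitz in $(F,X_j)$. At a level $t\ge-\pi/2$, feature $j$ is missing with probability $q\,(1+\frac12\cos F\sin X_j)$, where $q=pe^{-t}$. Hence $\RM(t)=q$, and Theorem~\ref{thm:closed} bounds the risk of $f_h$ by $pe^{\pi/2}\le5p$.

Now fix $t\ge0$. The $M_j$ are independent Bernoulli$(q)$ variables, independent of $F$. Given $(M,F)$, the $X_j$ are independent and have second moment $1$. Put $\alpha=\frac12\E[X_1\sin X_1]=\frac12e^{-1/2}$. A missing feature has conditional mean $\alpha\cos F$. An observed feature has conditional mean $-\frac{q}{1-q}\alpha\cos F$, and hence conditional variance at least $1-q^2$.

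Consider a pattern in which a fraction $\hat q<1$ of the $X_j$ is missing. On this pattern, the error of any affine rule has the form
\[
d^{-1/2}\Big(\sum_{j:\,m_j=1}X_j+\sum_{j:\,m_j=0}\gamma_jX_j\Big)-a-bF .
\]
Let $\bar\gamma$ be the average of the $\gamma_j$. Condition on $F$, and note that $\cos F$ is uncorrelated with $F$. The risk on this pattern is then at least
\[
(1-q^2)(1-\hat q)\,\bar\gamma^2+d\,\alpha^2\Var(\cos F)\Big(\hat q-\bar\gamma\,(1-\hat q)\frac{q}{1-q}\Big)^2 .
\]
As $d\to\infty$, we have $\hat q\to q$ in probability. The second term forces $\bar\gamma\to1$, so the minimum over $\bar\gamma$ converges in probability to $(1-q^2)(1-q)\ge1-2p$. Fatou's lemma gives $\liminf_d\RL(t)\ge1-2p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ayme et~al.(2022)]{ayme}
Ayme A, Boyer C, Dieuleveut A, Scornet E (2022) Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

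\bibitem[Bellec and Zhang(2021)]{bellec}
Bellec PC, Zhang CH (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Annals of Statistics 49(4):1864--1903.

\bibitem[Bertsimas et~al.(2024)]{bdp}
Bertsimas D, Delarue A, Pauphilet J (2024) Adaptive optimization for prediction with missing data. arXiv:2402.01543.

\bibitem[Bhattacharyya et~al.(2025)]{bhatt}
Bhattacharyya A, Daskalakis C, Gouleakis T, Wang Y (2025) Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

\bibitem[Brascamp and Lieb(1976)]{bl}
Brascamp HJ, Lieb EH (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22(4):366--389.

\bibitem[Diakonikolas et~al.(2025)]{diak}
Diakonikolas I, Diakonikolas J, Kane DM, Lee JCH, Pittas T (2025) Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

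\bibitem[Diggle and Kenward(1994)]{diggle}
Diggle P, Kenward MG (1994) Informative drop-out in longitudinal data analysis. Applied Statistics 43(1):49--93.

\bibitem[Gill and Levit(1995)]{gill}
Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1:59--79.

\bibitem[Heckman and Honor\'e(1990)]{heckman}
Heckman JJ, Honor\'e BE (1990) The empirical content of the Roy model. Econometrica 58(5):1121--1149.

\bibitem[Hyv\"arinen(2007)]{hyvarinen}
Hyv\"arinen A (2007) Some extensions of score matching. Computational Statistics and Data Analysis 51(5):2499--2512.

\bibitem[Le~Morvan et~al.(2020a)]{lemorvan1}
Le~Morvan M, Prost N, Josse J, Scornet E, Varoquaux G (2020a) Linear predictor on linearly-generated data with missing values: non consistency and solutions. arXiv:2002.00658.

\bibitem[Le~Morvan et~al.(2020b)]{lemorvan2}
Le~Morvan M, Josse J, Moreau T, Scornet E, Varoquaux G (2020b) NeuMiss networks: differentiable programming for supervised learning with missing values. arXiv:2007.01627.

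\bibitem[Lov\'asz(1983)]{lovasz}
Lov\'asz L (1983) Submodular functions and convexity. In: Mathematical Programming: The State of the Art. Springer, pp 235--257.

\bibitem[Nualart(2006)]{nualart}
Nualart D (2006) The Malliavin Calculus and Related Topics, 2nd edn. Springer.

\bibitem[Rubin(1976)]{rubin}
Rubin DB (1976) Inference and missing data. Biometrika 63(3):581--592.

\bibitem[Stein(1981)]{stein}
Stein CM (1981) Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9(6):1135--1151.

\bibitem[Tobin(1958)]{tobin}
Tobin J (1958) Estimation of relationships for limited dependent variables. Econometrica 26(1):24--36.

\bibitem[van~der Vaart and Wellner(1996)]{vdv}
van~der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer.

\bibitem[Verchand et~al.(2026)]{verchand}
Verchand KA, Pensia A, Haque S, Kuditipudi R (2026) High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

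\bibitem[Warren(1968)]{warren}
Warren HE (1968) Lower bounds for approximation by nonlinear manifolds. Transactions of the American Mathematical Society 133(1):167--178.

\end{thebibliography}
\end{document}
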